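# A Heavy-Traffic Law for One-Dimensional Persistent Monitoring with Convex Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the optimal cost of persistent monitoring behaves as the load $\rho$ approaches capacity. We consider one agent on a segment, with uncertainty that starts at zero, grows at a common rate, and is averaged over all points and over an infinite horizon. The analogy with polling systems suggests a cost of order $1/(1-\rho)$. We show that if the detection probability is a convex function of distance with finite range, then the normalized optimal cost is square-integrable in $\rho$, and the integral of its square is at most $4/3$. For linear decay, the cost is finite even at capacity. For convex piecewise linear decay on a segment at least four sensing ranges long, it is finite at capacity exactly when the breakpoints are commensurable. On such a segment, two breakpoints in a badly approximable ratio give the exact order $(1-\rho)^{-1/2}|\log(1-\rho)|^{-3/2}$.

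## I. Introduction

Patrolling a border or sampling a coastline requires a mobile sensor to keep returning to places whose state is changing. Such *persistent monitoring* tasks become harder as the environment changes faster, and beyond some rate no trajectory can keep up. A designer needs to know this rate and the price of operating close to it.

In this paper, we study these questions in the model of Cassandras, Ding and Lin [1]. Uncertainty grows linearly at each point of $[0,L]$. An agent reduces it at a rate proportional to a detection probability, which vanishes beyond a range $r$. The authors of [1] interpret the model as a polling system, with the points as queues and the agent as a server, and suggest this as a way to characterize stability.

The analogy makes a prediction. A polling server at load $\rho$ can spend at most a fraction $1-\rho$ of its time traveling. Its cycle time and queue contents are therefore of order at least $1/(1-\rho)$, even when the inflows are deterministic. We ask whether persistent monitoring obeys this law.

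The structure of optimal trajectories has been studied in [1]–[3]. In [4], stabilizing speed controllers for finitely many points along a closed path are characterized by strict linear inequalities and computed by linear programming. To our knowledge, the behavior of the optimal cost at the boundary of the stability region has not been determined for the model of [1]. Heavy-traffic laws are known for stochastic vehicle routing, where the delay is of order $(1-\rho)^{-2}$ for service on site [5] and $(1-\rho)^{-1}$ for a fixed positive service radius [6]. Our analysis also uses a classical minimum energy problem, which Hájek [7] studied for convex correlation functions; see also [8]. We claim no novelty for the static facts about this problem, and prove those we need.

The contribution of this paper is to show that the polling law fails and to describe what replaces it. We assume one agent, a common growth rate, zero initial uncertainty, and a convex sensing profile of finite range. Let $V(\rho)$ be the normalized optimal long-run cost when uncertainty is tracked at every point. Our main result is that, for every such profile and every $L$,
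$$\int_0^1V(\rho)^2\,d\rho\le\frac43 .$$
The exponent $2$ cannot be raised, and the finer behavior depends on arithmetic. For the linear profile of [1], $V(1)$ is at most $2$ when $L/r$ is an integer, and of order $\log(L/r)$ for all other $L/r\ge8$. For piecewise linear profiles and $L\ge4r$, $V(1)$ is finite if and only if the breakpoints are commensurable.

Section II states the problem and Section III proves these results. Section IV evaluates them on examples. Section V shows that a finite set of sampling points can restore the polling law, and Section VI concludes.

## II. Persistent Monitoring Problem Formulation

The agent has position $s(t)\in[0,L]$, with $s(0)=0$ and $|\dot s(t)|\le1$. It detects an event at $x$ with probability $p(x,s)=k(x-s)$. Throughout, the *profile* $k$ is even, continuous, and convex on $[0,\infty)$, with $k(0)=1$, $k(x)>0$ for $|x|<r$, and $k(x)=0$ otherwise. The linear model of [1] is $k(x)=(1-|x|/r)^+$.

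The uncertainty $R(x,t)$ starts at zero and changes at rate $A-Bk(x-s(t))$, except that it cannot become negative. Here $A,B>0$. Thus,
$$R(x,t)=\max_{0\le\tau\le t}\int_\tau^t\big(A-Bk(x-s(t'))\big)\,dt'. \tag{1}$$
A nonzero initial value would increase $R(x,t)$ by at most that value.

The points of interest are described by a probability measure $m$ with support $X\subseteq[0,L]$. We consider the long-run version of the problem in [1]:
$$\textbf{Problem P:}\qquad J^\star=\inf_{s(\cdot)}J,\qquad J=\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int R(x,t)\,m(dx)\,dt .$$
Our main case is $m=\lambda$, the uniform probability measure on $[0,L]$. Equal weights on $M$ sampling points give the cost of [1] divided by $M$.

For a finite signed measure $\mu$ on $[0,L]$, define its potential and energy by
$$U_\mu(x)=\int k(x-y)\,\mu(dy),\qquad E(\mu)=\int U_\mu\,d\mu .$$
We often use the symmetry $\int U_\mu\,d\sigma=\int U_\sigma\,d\mu$. For a nonempty compact set $X$, let $\nu_X$ minimize $E$ among probability measures on $X$, and let $\kappa_X=E(\nu_X)>0$. We omit the subscript when $X=[0,L]$. The *load* and the *normalized cost* are
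$$\rho=\frac{A}{B\kappa_X},\qquad V(\rho)=\frac{J^\star}{AL}.$$
By (1), $V$ depends on $A$ and $B$ only through $\rho$, and it is nondecreasing.

## III. Optimal Cost Near Capacity

In this section we first bound $V$ in terms of how the agent distributes its time over the mission space. We then treat the linear model, general convex profiles, and piecewise linear profiles. From Section III-B to the end of this section, $m=\lambda$.

### A. Occupation measure analysis

Perturbing $\nu_X$ toward a point mass shows that $U_{\nu_X}\ge\kappa_X$ on $X$. Equality must then hold on the support of $\nu_X$. The potential is convex on each bounded gap of the support, and nonincreasing as one moves outward on the two unbounded gaps. Hence
$$U_{\nu_X}=\kappa_X\ \text{ on }X,\qquad U_{\nu_X}\le\kappa_X\ \text{ on }\mathbb R. \tag{2}$$

The *occupation measure* of a piece of trajectory records the time spent in each set. A *limit measure* of a trajectory is a weak limit, along a sequence $T\to\infty$, of its occupation measure over $[0,T]$ divided by $T$.

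Every finite measure $\sigma\ge2\,dx$ on a closed interval is the occupation measure of an admissible round trip over that interval. Indeed, the generalized inverse of the distribution function of $\sigma/2$ is 1-Lipschitz, and the agent can follow it forward and then backward.

**Proposition 1.**

*(i) If a probability measure $\mu$ on $[0,L]$ satisfies $\mu\ge\lambda/v$ for some $v\ge1$, and $BU_\mu\ge A$ on $X$, then $V(\rho)\le v$.*

*(ii) Every limit measure $\mu$ of a trajectory of finite cost satisfies $BU_\mu\ge A$ on $X$.*

*(iii) $V(\rho)\le1/(1-\rho)$ for $\rho<1$, and $V(\rho)=\infty$ for $\rho>1$.*

*Proof.* (i) Repeat the round trip with occupation measure $P\mu$, where $P=2Lv$. For $x\in X$, the function $f(t)=\int_0^t(A-Bk(x-s))\,dt'$ satisfies $f(t+P)=f(t)+f(P)$, with $f(P)\le0$. If $t_0$ minimizes $f$ on $[0,P]$, then (1) gives $R(x,t_0+nP)=0$ for all $n\ge0$. Since $\dot R\le A$, the cost is at most $AP/2=ALv$.

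(ii) The potentials of the normalized occupation measures converge uniformly to $U_\mu$. If the inequality fails at a point of $X$, there is $\theta>0$ such that $R(x,T)\ge\theta T$ on a neighborhood of that point, along a sequence $T\to\infty$. Since $\int_0^TR(x,t)\,dt\ge R(x,T)^2/(2A)$, the cost is infinite.

(iii) For $\rho<1$, apply (i) to $\mu=\rho\nu_X+(1-\rho)\lambda$. If the cost is finite, (ii) and (2) give $A/B\le\int U_\mu\,d\nu_X=\int U_{\nu_X}\,d\mu\le\kappa_X$. ∎

Thus $B\kappa_X$ is the capacity of the agent. For lower bounds, we use the fact that a low cost forces frequent crossings of the middle of the mission space.

**Proposition 2.** *Let $r\le a<L/2$ and $\omega=\min\{m([0,a-r]),\,m([L-a+r,L])\}>0$. Let $\nu'$ be a probability measure on $X$, and let $K>A/B$ be such that $\phi=K-U_{\nu'}\ge0$ on $[0,L]$. Then*
$$V(\rho)\ge\frac{\omega}{2L\,(K-A/B)}\int_a^{L-a}\phi(x)\,dx .$$

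*Proof.* Take a trajectory of finite cost $J$. Mark its first visit to $L-a$, its next visit to $a$, its next visit to $L-a$, and so on. The $N(T)$ marks cut $[0,T]$ into $N(T)+1$ intervals. During each of them, a set of $m$-measure at least $\omega$ is out of range. By the Cauchy–Schwarz inequality,
$$\int_0^T\!\!\int R\,dm\,dt\ge\frac{A\omega T^2}{2(N(T)+1)},$$
so $\liminf N(T)/T\ge A\omega/(2J)$. Each mark completes a crossing of $[a,L-a]$ at speed at most $1$. For a limit measure $\mu$, Prop. 1(ii) now gives
$$\frac{A\omega}{2J}\int_a^{L-a}\phi\,dx\le\int\phi\,d\mu=K-\int U_\mu\,d\nu'\le K-\frac AB .\qquad∎$$

A *piecewise linear* profile has the form $k(x)=\sum_{j=1}^bc_j(r_j-|x|)^+$, with $c_j>0$ and *breakpoints* $0<r_1<\dots<r_b=r$. Observe that $(r_j-|x-y|)^+$ is the length of the set of $z$ for which $x,y\in(z,z+r_j]$. Hence a signed measure $\sigma$ with distribution function $S$ satisfies
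$$E(\sigma)=\sum_jc_j\int\big(S(z+r_j)-S(z)\big)^2dz. \tag{3}$$
Since $S$ vanishes on $(-\infty,0)$, we have $E(\sigma)>0$ for $\sigma\ne0$. Thus $E$ is strictly convex for these profiles.

### B. The linear decay model

**Proposition 3.** *Let $k(x)=(1-|x|/r)^+$, $\ell=L/r$ and $n=\lfloor\ell\rfloor$. Then*
$$\kappa=\frac{2n+2-\ell}{(n+1)(n+2)}\qquad\text{and}\qquad V(1)<\infty .$$
*If $\ell$ is an integer, then $V(1)\le1+1/\ell$. If $\ell\ge8$ is not an integer, then $c\log\ell\le V(1)\le C\log\ell$ with absolute constants $c,C>0$.*

*Proof.* Rescale space and time so that $r=1$. Write $L=n+\delta$ and $D=(n+1)(n+2)$. For $i=0,\dots,n$, place weight $(n+1-i)/D$ at $i$ and weight $(i+1)/D$ at $i+\delta$. Call this set of points $Z$.

The total weight is $1$. The two families have potentials $(n+1-x)/D$ and $(n+1-L+x)/D$ on $[0,L]$, whose sum is the constant $(2n+2-L)/D$. Integrating against $\nu$ and using (2) shows that this constant is $\kappa$. By strict convexity, the measure just defined is $\nu$.

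**A trajectory at capacity.** Call the interval between consecutive points $z<z'$ of $Z$ a *cell*. On this cell, set
$$d=\min\{\nu(\{z\}),\nu(\{z'\})\},\qquad g(x)=-\tfrac d2(x-z)(z'-x),$$
and set $g=0$ outside $[0,L]$. Let $\mu=\nu+g''$, with the derivative taken in the sense of distributions. This adds density $d$ on the cell and removes mass $d(z'-z)/2\le d/2$ from each of its end points. Hence $\mu$ is a probability measure.

Since $k''$ has masses $1,-2,1$ at $-1,0,1$,
$$U_\mu(x)=\kappa+g(x+1)+g(x-1)-2g(x),\qquad x\in[0,L].$$
If $\delta>0$, the values of $d$ on $[i,i+\delta]$ and on $[i+\delta,i+1]$ are, respectively,
$$\min\{i+1,n+1-i\}/D\qquad\text{and}\qquad\min\{i+1,n-i\}/D .$$
Each is concave in $i$ and vanishes at the first translate outside $[0,L]$ on either side. If $\delta=0$, then $d=1/(n+1)$ on all cells. In both cases $U_\mu\ge\kappa$ on $[0,L]$.

Prop. 1(i) gives $V(1)<\infty$. If $\delta=0$, then $\mu\ge\frac n{n+1}\lambda$, so $V(1)\le1+1/n$. From now on, let $\delta>0$ and $n\ge8$.

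**Upper bound.** We use a power-of-two schedule, a standard device in patrolling [9]. Let $\Delta(x)=\min\{x,L-x\}$ and $H=\lfloor\log_2L\rfloor$. Partition $[0,L]$ into the zones
$$\Omega_i=\{2^{-i-1}L<\Delta\le2^{-i}L\}\quad(1\le i<H),\qquad\Omega_H=\{\Delta\le2^{-H}L\}.$$
The density of $\mu$ is at least $\max\{1,\Delta\}/D$, hence at least $2^{-i-1}L/D$ on $\Omega_i$. Unit intervals have mass at most $C/L$, so $\mu(\Omega_i)\le C2^{-i}$. A point of $\Omega_i$ can be sensed only from zones of index at most $i+1$.

Set $P=8D/L$. The agent moves to $L/2$ and then performs tours numbered $1,2,\dots$. A tour covers those zones $\Omega_i$ for which $2^{i-1}$ divides its number. It is a round trip over their union, started at $L/2$, with occupation measure $2^{i-1}P\mu$ on each such $\Omega_i$. This measure dominates $2\,dx$, so the tour is admissible.

Consider a time window containing $N$ complete tours and parts of at most two others. Zone $i$ is covered by at least $2^{1-i}N-1$ of the complete tours, and by at most $2^{1-i}N+3$ tours in all. The duration of the window is therefore at most
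$$\sum_i(2^{1-i}N+3)\,2^{i-1}P\mu(\Omega_i)\le P(N+CH).$$
For $x\in\Omega_i$, the integral of $Bk(x-s)$ over the window is at least $BP(N-2^i)^+U_\mu(x)\ge AP(N-2^i)$. Allowing for the initial move, (1) gives
$$R(x,t)\le AP(2^i+CH)+AL .$$
Since $\lambda(\Omega_i)\le2^{1-i}$ and $P\le CL$, we obtain $V(1)\le CH$.

**Lower bound.** Take a trajectory of finite cost at $\rho=1$, with a limit measure $\bar\mu$. We have $U_{\bar\mu}\ge\kappa$ on $[0,L]$ and $\int U_{\bar\mu}\,d\nu=\kappa$. Thus $U_{\bar\mu}=U_\nu$ on $Z$.

The functions $k(\cdot-z)$, $z\in Z$, are affine on each cell, and (3) shows that they are linearly independent on $[0,L]$. By a dimension count, they span all continuous functions $\psi$ that are affine on each cell. For each such $\psi$, the time average of $\psi(s(t))$ therefore converges to $\int\psi\,d\nu$.

Fix an integer $i$ with $2\le i\le n/2-2$. An *excursion* starts when the agent reaches $i+1$ and ends at its next visit to $i$. We make two choices of $\psi$.

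- Let $\psi$ be the tent of height $1$ on $[i,i+1]$ with peak at $i+\delta$. The crossing that precedes each excursion contributes at least $1/2$ to $\int\psi(s)\,dt$. Hence excursions occur at rate at most $2(i+1)/D$.
- Let $\psi$ be $0$ to the left of $i+1$, $1$ to the right of $i+2$, and linear in between. Then excursions occupy a fraction of time at least $\nu([i+2,L])=1-\frac{i+2}{n+1}\ge\frac12$.

Points of $[i-2,i-1]$ are out of range during excursions. By the Cauchy–Schwarz inequality, the lower limit of their average uncertainty is at least $AD/(16(i+1))$. Since $D\ge L^2$,
$$V(1)\ge\frac1{16}\sum_{2\le i\le n/2-2}\frac1{i+1}\ge c\log L .\qquad∎$$

**Remark 1.** By (2), the $\nu$-weighted service rate $BU_\nu(s)$ is the same at every position. In this sense the agent loses no service by traveling, unlike a polling server. It must still divide that service correctly among the points, and the remaining results measure the cost of doing so.

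### C. General convex profiles

For $v\ge1$, let $\sigma_v$ minimize $E(\lambda+\sigma)$ over nonnegative measures $\sigma$ of mass $v-1$ on $[0,L]$. Denote the minimum by $Q(v)$, and set
$$\mu_v=\frac{\lambda+\sigma_v}{v},\qquad\rho_v=\frac1\kappa\min_{[0,L]}U_{\mu_v}.$$
Prop. 1(i) gives
$$V(\rho_v)\le v. \tag{4}$$
We control $\rho_v$ by adding mass where the potential is smallest, as in the classical construction of Leja points [10].

**Proposition 4.** *For every profile as in Section II and every $L>0$,*
$$\int_0^1V(\rho)^2\,d\rho\le\frac{E(\lambda)}{\kappa}\le\frac43 .$$
*In particular, $V(\rho)=o\big((1-\rho)^{-1/2}\big)$ as $\rho\uparrow1$.*

*Proof.* Let $\bar\rho(v)=\sup\{\rho:V(\rho)\le v\}$. This function is nondecreasing, and $\rho_v\le\bar\rho(v)\le1$. Adding mass $h$ to $\sigma_v$ at a minimum point of $U_{\mu_v}$ gives
$$Q(v+h)\le Q(v)+2h\,\kappa v\bar\rho(v)+h^2 .$$
Sum this over a partition of $[1,v_1]$ and let the mesh tend to zero. Since $Q(1)=E(\lambda)$ and $Q(v_1)\ge\kappa v_1^2$,
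$$\kappa v_1^2\le E(\lambda)+\kappa\int_1^{v_1}2v\bar\rho(v)\,dv .$$
The set $\{\rho\in(0,1):V(\rho)>v\}$ has length $1-\bar\rho(v)$. Rearranging and letting $v_1\to\infty$, we get
$$\int_0^1V^2\,d\rho\le1+\int_1^\infty2v\big(1-\bar\rho(v)\big)\,dv\le\frac{E(\lambda)}\kappa .$$

For the second inequality, first take a linear profile. If $\ell\le1$, then $E(\lambda)=1-\ell/3$ and $\kappa=1-\ell/2$, whose ratio is at most $4/3$. If $\ell\ge1$, then $E(\lambda)=1/\ell-1/(3\ell^2)$. By Prop. 3, $\kappa$ linearly interpolates the convex function $1/(\ell+1)$ at the integers, so $\kappa\ge1/(\ell+1)$. The ratio is then at most $\frac43-\frac13(1-1/\ell)^2$.

A general profile is a mixture of linear ones, which is the decomposition used in [7]:
$$k(x)=\int_{(0,r]}(1-|x|/y)^+\,y\,k''(dy).$$
The inequality $E(\mu)\ge\frac34E(\lambda)$ holds for each component and every probability measure $\mu$ on $[0,L]$. It therefore holds for $k$.

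Finally, monotonicity gives $(1-\rho)V(\rho)^2\le\int_\rho^1V^2\to0$. ∎

### D. Piecewise linear profiles

We now show that the exponent in Prop. 4 is sharp. The breakpoints are *commensurable* if all ratios $r_j/r$ are rational. The ratio $r_1/r$ is *badly approximable* if $\operatorname{dist}(nr_1,r\mathbb Z)\ge c/n$ for some $c>0$ and all integers $n\ge1$. Every quadratic irrational has this property. Together with Dirichlet's theorem, it implies that the points $nr_1$, $1\le n\le N$, leave gaps of length at most $C/N$ modulo $r$.

In this subsection, positive constants may depend on $k$ and $L$.

**Proposition 5.** *Let $k$ be piecewise linear with $b$ breakpoints.*

*(i) If the breakpoints are commensurable, then $V(1)<\infty$.*

*(ii) If they are not, and $L\ge4r$, then along a sequence $\varepsilon\downarrow0$,*
$$V(1-\varepsilon)\ge c\,\varepsilon^{-1/2}|\log\varepsilon|^{-3(b+2)/2}.$$
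*Consequently, $V(1)=\infty$ and $\int_0^1V^{2+\theta}\,d\rho=\infty$ for every $\theta>0$.*

*(iii) If $b=2$, $r_1/r$ is badly approximable, and $L\ge4r$, then for all small $\varepsilon>0$,*
$$c\,\varepsilon^{-1/2}|\log\varepsilon|^{-3/2}\le V(1-\varepsilon)\le C\,\varepsilon^{-1/2}|\log\varepsilon|^{-3/2}.$$

The proof uses a description of $\nu$ and two estimates, which we derive first.

**Random walk representation.** Set $\beta=2\sum_jc_j$, $q_j=c_j/\beta$ and $q=\min_jq_j$. Let $\mathcal P$ be the transition operator of the walk that takes each of the steps $\pm r_j$ with probability $q_j$. For a signed measure $\sigma$ with distribution function $S$, differentiation gives
$$U_\sigma'=\beta(\mathcal PS-S)\ \text{ a.e.},\qquad U_\sigma''=\beta(\mathcal P\sigma-\sigma). \tag{5}$$
By (2), $\nu=\mathcal P\nu$ on $(0,L)$. In particular,
$$\nu(G)\ge q\,\nu(G\pm r_j)\qquad\text{for Borel sets }G\subset(0,L). \tag{6}$$

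Let $\mathcal K$ be $\mathcal P$ followed by restriction to $(0,L)$. A run of $\lceil L/r\rceil$ steps equal to $+r$ takes the walk out of $(0,L)$. Hence $\mathcal K^N$ has norm at most $Ce^{-\gamma N}$ for some $\gamma>0$, both on finite measures and on bounded functions.

Write $\nu_\partial$ for the restriction of $\nu$ to $\{0,L\}$. Then $\nu=\nu_\partial+\mathcal K\nu=\sum_{i\ge0}\mathcal K^i\nu_\partial$, so $\nu$ is purely atomic. If $\Gamma_N$ is the set of points of $[0,L]$ within $N$ steps of $0$ or $L$, then
$$\nu([0,L]\setminus\Gamma_N)\le Ce^{-\gamma N},\qquad|\Gamma_N|\le CN^b. \tag{7}$$

By uniqueness, $\nu$ is symmetric about $L/2$. Since $\nu_\partial\ne0$, it follows that $\nu(\{0\})>0$. Suppose that $L\ge4r$ and $r_j/r$ is irrational. Starting from $0$, repeatedly add $r_j$, and subtract $r$ whenever the result exceeds $r$. Applying (6) along this path, and then along steps of $+r$, gives
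$$\nu(\{y\})\ge cq^{2n}\qquad\text{if }y\in(0,L),\quad y\equiv nr_j\ (\mathrm{mod}\ r),\quad n\ge1. \tag{8}$$
In this case every open subinterval of $[0,L]$ has positive mass.

**An upper estimate.** Let $v>1$ and $u=U_{\mu_v}-\kappa\rho_v$, so that $u\ge0$ on $[0,L]$. The first-order condition for $\sigma_v$ says that $u=0$ on its support.

By uniqueness, $\sigma_v$ is symmetric, so the leftmost point $z_0$ of its support satisfies $z_0\le L/2$. Both $U_{\sigma_v}$ and $U_\lambda$ are nondecreasing on $[0,z_0]$. Hence $u(0)=0$, and likewise $u(L)=0$.

Let $w$ be the greatest length of a component of $\{u>0\}$, with $w=0$ if there is none. On such a component $(z,z')$, (5) gives $u''\ge-\beta/(vL)$, while $u'(z+)\ge0\ge u'(z'-)$. Also, $u'=0$ a.e. on $\{u=0\}$. Therefore
$$|u'|\le Cw/v\ \text{ a.e.},\qquad u\le Cw^2/v .$$

Let $S$ be the distribution function of $\mu_v-\nu$, which vanishes outside $[0,L)$. By (5), $S=\mathcal KS-u'/\beta$ a.e. on $(0,L)$. Summing the powers of $\mathcal K$ gives $\|S\|_\infty\le Cw/v$.

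There is thus a constant $C_1$ such that every atom of $\nu$ heavier than $C_1w/v$ is an atom of $\sigma_v$, and hence a zero of $u$. Since $\int u\,d\nu=\kappa(1-\rho_v)$, we conclude that
$$1-\rho_v\le\frac{Cw^2}{v}\sum_{z:\ \nu(\{z\})\le C_1w/v}\nu(\{z\}). \tag{9}$$

**A lower estimate.** Let $L\ge4r$, $I=(x-d,x+d)\subset[L/3,2L/3]$ and $0<h\le d$. Suppose that
$$\nu\big([x-d+h,\,x+d-h]\big)\ge\tfrac12\nu(I)>0. \tag{10}$$
We claim that
$$V(1-\varepsilon)\ge\frac{c\,d}{\nu(I)}\qquad\text{whenever }0<\varepsilon\le h\,\nu(I)^2\text{ and }\varepsilon<1. \tag{11}$$

Let $\nu'$ be the energy minimizer on $[0,L]\setminus I$, with energy $\kappa+e$, and put $\phi=\kappa+e-U_{\nu'}$. By (2), $\phi$ is nonnegative and vanishes on $[0,L]\setminus I$. Also, $\int\phi\,d\nu=e$, so $\max_I\phi\ge e/\nu(I)$. Since $\phi$ is concave on $I$, we get $\int_I\phi\ge de/\nu(I)$. Prop. 2 with $a=L/3$ and $\omega\ge1/12$ gives
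$$V(1-\varepsilon)\ge\frac{d}{24L\,\nu(I)}\cdot\frac{e}{e+\kappa\varepsilon}.$$

It remains to show that $e\ge ch\,\nu(I)^2$. By (2), $e=E(\nu-\nu')$. The distribution function $S$ of $\nu-\nu'$ vanishes outside $[0,L)$. On $[0,L)$ it is a sum of $\lceil L/r\rceil$ translates of $S(\cdot+r)-S$, so (3) gives $e\ge c\int S^2$.

By (10), $S(y')-S(y)\ge\nu(I)/2$ whenever $y\in(x-d,x-d+h)$ and $y'\in(x+d-h,x+d)$. Hence $\int S^2\ge h\,\nu(I)^2/8$, which proves (11).

*Proof of Prop. 5(i).* The union of the sets $\Gamma_N$ is finite, so $\nu$ has finitely many atoms. Since $w\le L$, the sum in (9) vanishes for large $v$. Then $\rho_v=1$, and (4) applies. ∎

*Proof of Prop. 5(ii).* By (7), for large $N$ there is an interval $(x-d_0,x+d_0)\subset[L/3,2L/3]$ that misses $\Gamma_N$ and has $d_0\ge cN^{-b}$. We shrink it by a stopping argument of the kind used in Borel's growth lemma. Define
$$\eta_i=\nu\big((x-d_i,x+d_i)\big),\qquad h_i=|\log\eta_i|^{-(b+2)},\qquad d_{i+1}=d_i-h_i,$$
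and stop at the first $i$ with $\eta_{i+1}\ge\eta_i/2$.

Up to that index, $\eta_i\le C2^{-i}e^{-\gamma N}$. The steps $h_i$ therefore sum to at most $CN^{-b-1}$, which is less than $d_0/2$ for large $N$. Since $\nu((x-d_0/2,x+d_0/2))>0$, the process must stop.

At the stopping index, (10) holds. Take $\varepsilon=h_i\eta_i^2$. Then $|\log\varepsilon|\ge|\log\eta_i|$, and (11) gives
$$V(1-\varepsilon)\ge\frac{ch_i}{\eta_i}=c\,h_i^{3/2}\varepsilon^{-1/2}\ge c\,\varepsilon^{-1/2}|\log\varepsilon|^{-3(b+2)/2}.$$
As $N\to\infty$, we have $\varepsilon\to0$. The remaining assertions follow from monotonicity and $\int_0^1V^{2+\theta}\ge\varepsilon V(1-\varepsilon)^{2+\theta}$. ∎

*Proof of Prop. 5(iii).* We first show that, for small $\eta$,
$$\sum_{z:\ \nu(\{z\})\le\eta}\nu(\{z\})\le C\eta. \tag{12}$$
Fix $z\in\{0,L\}$. For $n\in\mathbb Z$, let $Y_n=(z+nr_1+r\mathbb Z)\cap[0,L]$ and $W_n=\nu(Y_n)$. The two resulting families of sets contain all atoms of $\nu$.

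There is $n_0$ such that $Y_n\subset(0,L)$ for $|n|\ge n_0$. For these $n$, (6) shows that every point of $Y_n$ has weight at least $cW_n$. The set $Y_n+r$ misses the leftmost point of $Y_n$, so summing $\nu=\mathcal P\nu$ over $Y_n$ gives
$$W_n\le q_1(W_{n-1}+W_{n+1})+q_2(2-c)W_n .$$
Since $2q_1+2q_2=1$, this reads $(2+c')W_n\le W_{n-1}+W_{n+1}$ with $c'>0$.

A bounded convex sequence on a half-line is nonincreasing. Hence $(1+c')W_n\le W_{n-1}$ for $n\ge n_0$, and symmetrically for $n\le-n_0$. For small $\eta$, every atom of weight at most $\eta$ lies in a set $Y_n$ with $|n|\ge n_0$ and $W_n\le\eta/c$. Summing four geometric series proves (12).

**Upper bound.** The function $u$ vanishes at every atom heavier than $C_1L/v$. By (8), for large $v$ these atoms include all points of $(0,L)$ congruent to $nr_1$ modulo $r$ with $1\le n\le c\log v$. Bad approximability gives $w\le C/\log v$. By (9) and (12),
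$$1-\rho_v\le Cw^3/v^2\le Cv^{-2}(\log v)^{-3}.$$
Take $v=C'\varepsilon^{-1/2}|\log\varepsilon|^{-3/2}$ with $C'$ large. Then $\rho_v\ge1-\varepsilon$ for small $\varepsilon$, and (4) gives the upper bound.

**Lower bound.** For every small $\eta$, we find an interval satisfying (10) whose mass is comparable to $\eta$. By (7), choose $N=\lceil C|\log\eta|\rceil$ so that the mass outside $\Gamma_N$ is less than $\eta$. Each residue class modulo $r$ has a bounded number of points in $[0,L]$, so $|\Gamma_N|\le CN$.

Put $N'=|\Gamma_N|+N$. For $1\le n\le N'$, let $x_n$ be the point of $[\frac{L-r}2,\frac{L+r}2)$ congruent to $nr_1$ modulo $r$. By bad approximability, distinct points of
$$G=\{nr_1+n'r:\ n,n'\in\mathbb Z,\ |n|\le2N'\}$$
are at least $2\delta$ apart, where $\delta=c/N$.

Every difference $y-x_n$ with $y\in\Gamma_N$ lies in $G$ or in $L+G$. These differences therefore take at most one nonzero value in $(-\delta,\delta)$. We can thus choose $h\in\{\delta/4,\delta/2\}$ so that none of them has absolute value in $(h,2h)$.

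Let $M_n=\nu([x_n-h,x_n+h])$. These $N'$ windows are disjoint, so one of them misses $\Gamma_N$ and has mass less than $\eta$. On the other hand, $M_1\ge\nu(\{x_1\})>\eta$ for small $\eta$. Each window is carried to the next by a shift of $r_1$, possibly followed by a shift of $-r$, without leaving $(0,L)$. By (6), $M_{n+1}\ge q^2M_n$. Hence some $n$ satisfies
$$\eta\le M_n\le\eta/q^2 .$$

For small $\eta$, the interval $I=(x_n-2h,x_n+2h)$ lies in $[L/3,2L/3]$. By the choice of $h$, it contains no point of $\Gamma_N$ outside the window, so $M_n\le\nu(I)\le M_n+\eta\le2M_n$. Thus (10) holds with $d=2h$, and (11) gives
$$V(1-\varepsilon)\ge ch/\eta\qquad\text{for }\varepsilon\le h\eta^2,\qquad\text{where }h\ge c/|\log\eta| .$$
Taking $\eta=C'(\varepsilon|\log\varepsilon|)^{1/2}$ with $C'$ large completes the proof. ∎

## IV. Numerical Examples

In this section we evaluate our formulas for the parameters of [1], where the profile is linear, $r=4$ and $B=3$.

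For $L=20$, we have $\kappa=1/6$, so the largest sustainable growth rate is $A=0.5$. The trajectory of Prop. 3 sweeps at full speed and waits $4$ time units at each end. Its period is $48$, and its cost at capacity is at most $12$. We do not claim that it is optimal. Without the waiting, the same sweep sustains only $A\le BU_\lambda(0)=0.3$. For $L=100$, the capacity is $3/26$, the period is $208$, and the cost at capacity is again at most $12$.

Next, keep $L=20$ and take
$$k(x)=\tfrac12(1-|x|/r_1)^++\tfrac12(1-|x|/r)^+ .$$
If $r_1/r=0.7$, the optimal cost is finite at capacity. If $r_1/r=1/\sqrt2\approx0.707$, it diverges with exact order $(1-\rho)^{-1/2}|\log(1-\rho)|^{-3/2}$.

## V. Extensions

In this section we return to finitely many sampling points, as in [1]. Their placement can change the heavy-traffic law.

**Proposition 6.** *Let $k$ be linear and $L>4r$. Let $m$ be uniform on $X=\{0=\alpha_1<\dots<\alpha_M=L\}$.*

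*(i) If no two points of $X$ are exactly $r$ apart, then $c/(1-\rho)\le V(\rho)\le1/(1-\rho)$ for all $\rho<1$, where $c>0$ depends on $X$ and $r$.*

*(ii) If $X$ contains $\big(r\mathbb Z\cup(L+r\mathbb Z)\big)\cap[0,L]$, then $\kappa_X=\kappa$ and $V(1)<\infty$.*

*Proof.* (i) The upper bound is Prop. 1(iii). For the lower bound, apply Prop. 2 with $a=r$, $\omega=1/M$, $\nu'=\nu_X$ and $K=\kappa_X$. It suffices to show that $U_{\nu_X}$ is not identically $\kappa_X$ on $[r,L-r]$.

If it were, $\nu_X$ would have an atom $\alpha$ with $|\alpha-L/2|<r$. One of the points $\alpha\pm r$ lies in $(r,L-r)$, and it does not belong to $X$. By (5), $U_{\nu_X}''$ has a positive atom there, which is a contradiction.

(ii) The measure $\nu$ is supported on $X$, so $\kappa_X=\kappa$. Prop. 1(i) applies to the measure $\mu$ constructed in the proof of Prop. 3. ∎

For evenly spaced points in this setting, the cost is therefore finite at capacity if $r$ is a multiple of the spacing, and obeys the polling law otherwise. Both examples of [1] are of the first kind.

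## VI. Conclusions

We have studied one agent near capacity on a segment, with a common growth rate and a convex sensing profile of finite range. When uncertainty is tracked at all points, the normalized optimal long-run cost is square-integrable in the load, and no higher power is integrable in general. For piecewise linear profiles and $L\ge4r$, commensurability of the breakpoints decides whether the cost remains finite at capacity. Nonconvex profiles, growth rates that vary with position, and multiple agents are not covered by our results.
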